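\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ebar}{\overline{\mathbb E}}
\newcommand{\En}{\mathcal E}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Ghat}{\widehat{\mathcal G}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}{Assumption}

\title{A Short Proof of the Multilevel Complexity Theorem\\
for Zeroth-Order Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel learning, every evaluation of the objective calls an inexact lower-level solver. Chada, Salehi, Staudigl and Weissmann bounded the work that a derivative-free multilevel Monte Carlo method needs to find an $\varepsilon$-stationary point of the smoothed objective. For Polyak--Ruppert averaged SGD, their bound improves the single-level cost $\varepsilon^{-6}$ to $\varepsilon^{-4}\log^2(1/\varepsilon)$. We give a short, self-contained proof of their complexity theorem, for the same estimator and the same hierarchies. Bias and sampling error are bounded together by one quadratic energy of the lower-level path. For running averages and sample sizes $n/(\ell(\ell+1))$, Welford's identity shows that this energy equals the mean squared error of the first $n$ iterates. The speedup follows with no convergence rate for the averages, no estimate of level differences and no optimization of sample sizes. The proof uses fewer hypotheses than the original, and the total work bounds are smaller by a factor $\sqrt d$.
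\end{abstract}

\section{Introduction}\label{sec:intro}

The quality of a variational reconstruction depends on its regularization parameters, and bilevel learning fits these parameters to training data. Nearly all of the computing time goes into reconstructions, so it pays to compute most of them crudely and only a few accurately. Chada, Salehi, Staudigl and Weissmann \cite{CSSW} analyze a derivative-free method built on this principle and bound its total work for several lower-level solvers. This note gives a simpler proof of those bounds.

\subsection{Mathematical formulation}

Let $\mathcal X$ and $\mathcal D$ be real Hilbert spaces, and let $Z=(X,D)$ be a random pair of a ground truth $X\in\mathcal X$ and an observation $D\in\mathcal D$. For a hyperparameter $y\in\R^d$, let $h(y,D)$ be a minimizer of a lower-level objective $F(\cdot,y,D)$. A loss $g:\mathcal X\times\mathcal X\to\R$ defines the upper-level objective and its Gaussian smoothing,
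\[
\Psi(y):=\Ex\big[g(h(y,D),X)\big],\qquad \Psi_\eta(y):=\Ex\big[\Psi(y+\eta U)\big].
\]
Here $\eta>0$ is fixed and $U\sim\mathcal N(0,I_d)$ is independent of $Z$. Only approximations $h_0,h_1,\dots$ of $h$ can be computed. The task is to find a random point $Y$ with $\Ex\|\nabla\Psi_\eta(Y)\|^2\le\varepsilon^2$ at small expected cost.

\subsection{Solution strategy}

A multilevel Monte Carlo (MLMC) analysis usually estimates the bias, then estimates each level difference, and then optimizes the sample sizes $N_\ell$. We keep the errors together in the \emph{path energy}
\begin{equation}\label{eq:energy}
\En:=\sum_{\ell=1}^{L}\frac{\|h_\ell-h_{\ell-1}\|^2}{N_\ell}+\|h-h_L\|^2 ,
\end{equation}
which controls the error of the gradient estimator. The advantage is that $\En$ can be evaluated without estimating any of its terms. If $h_\ell$ is the average of the iterates $x_0,\dots,x_\ell$, and we take $L=n-1$ and $N_\ell=n/(\ell(\ell+1))$, then
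\begin{equation}\label{eq:key}
\En=\frac1n\sum_{k=0}^{n-1}\|x_k-h\|^2 .
\end{equation}
This holds for every sequence in a Hilbert space. For stochastic gradient descent (SGD) the right side has mean $\Oh(n^{-1}\log n)$, and the samples cost $\Oh(n\log n)$ steps. These two facts give the multilevel speedup.

\paragraph{Main results.}
Theorem~\ref{thm:main} contains the total work theorem \cite[Corollary~4.13]{CSSW} and the solver-independent bound \cite[Theorem~4.1]{CSSW}; see Table~\ref{tab:total}. The proof is simpler in three places.
\begin{enumerate}
\item In \cite{CSSW}, the speedup for Polyak--Ruppert averaged SGD (PR-SGD) starts from assumed rates for both the iterates and their averages. It passes through a level-difference estimate (Lemma~4.10), an optimized allocation (Theorem~4.1) and a classification of polynomial regimes (Theorem~4.5). Identity \eqref{eq:key} replaces this chain and removes the assumption on the averages.
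\item One estimate, Lemma~\ref{lem:energy}, covers the bias and the variance of both the single-level and the multilevel estimator. The level objectives $\Psi_\ell$ of \cite{CSSW}, their smoothings and the assumption that they are Lipschitz are not needed. The lemma also covers non-integer sample sizes, so no relaxation is involved.
\item The outer iteration is handled by completing a square. With the dimension-free smoothness constant of $\Psi_\eta$, every total work bound improves by a factor $\sqrt d$.
\end{enumerate}
The first item is the new idea, and the second prepares for it. The third uses known tools. For general hierarchies, linearly convergent solvers and final-iterate SGD, we insert the classical allocation into Lemma~\ref{lem:energy} and evaluate it as in \cite{CSSW}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
Lower-level solver & Single-level & Multilevel\\
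\midrule
Linearly convergent & $C_{d,\eta}\,\varepsilon^{-4}\log(C_{d,\eta}\varepsilon^{-2})$ & $C_{d,\eta}\,\varepsilon^{-4}$\\
Final-iterate SGD & $C_{d,\eta}^2\,\varepsilon^{-6}$ & $C_{d,\eta}^2\,\varepsilon^{-6}$\\
PR-SGD & $C_{d,\eta}^2\,\varepsilon^{-6}$ & $C_{d,\eta}\,\varepsilon^{-4}\log^2(C_{d,\eta}\varepsilon^{-2})$\\
\bottomrule
\end{tabular}
\caption{Order of the total expected work as $\varepsilon\to0$, in units of $\Lip_0(\Psi)/\eta$, when $\eta\sqrt d\,\Lip_0(\Psi)\lesssim1$. In \cite{CSSW} the entries are the same and the unit is $\sqrt d\,\Lip_0(\Psi)/\eta$. The constants are defined in Section~\ref{sec:setup}.}
\label{tab:total}
\end{table}

\subsection{Related work}

The algorithm, the quantities $b_\ell,v_\ell,c_\ell$ and the complexity theorem are due to \cite{CSSW}. The allocation $N_\ell\propto\sqrt{v_\ell/c_\ell}$ is that of Giles \cite{Giles}. Random sample counts are studied in \cite{RG,Vihola}; Poisson counts are suggested in \cite{CSSW}, and Bernoulli counts are used in \cite{PJ26}. Multilevel gradient methods for biased oracles are analyzed in \cite{HCH}, and for contextual bilevel problems in \cite{HWXKK}.

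Two further works are close to the averaged case. Beatson and Adams \cite{BA} sample consecutive levels with polynomial probabilities, assuming a bound on each increment. Asi et al.\ \cite{Asi} obtain a squared-logarithmic overhead for estimating a strongly convex minimizer, using a dyadic hierarchy of SGD runs. Both arguments proceed level by level. The algebra behind \eqref{eq:key} is classical: it is Helmert's decomposition of a sum of squares, known in recursive form from Welford \cite{Welford}. We have not seen it used to evaluate a multilevel error.

The Gaussian gradient formula is in \cite{NS}, and the dimension-free smoothness bound appears, for convex functions, in \cite{DBW}. The descent computation is standard for inexact gradients \cite{AS,PAGE}, as is the use of a random output iterate \cite{GL}. We prove each of these facts where we use it.

\subsection{Organization of the paper}

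Section~\ref{sec:estimator} bounds the estimator error by the path energy. Section~\ref{sec:descent} treats the outer iteration. Section~\ref{sec:cost} states and proves the complexity theorem. We do not revisit the Goldstein, proximal and numerical results of \cite{CSSW}.

\section{Multilevel gradient estimation}\label{sec:estimator}

\subsection{Assumptions and notation}\label{sec:setup}

We write $h_\ell(y)$ for the level-$\ell$ approximation of $h(y,D)$, and put $h_\infty(y)=h(y):=h(y,D)$. A randomized solver computes all levels from $y$, $D$ and one seed that is independent of $(U,Z)$. Runs at $y$ and at $y+\eta U$ may use the same seed or independent ones. All maps are understood to be jointly measurable. The finite-difference samples are
\[
Q_\ell(y):=\frac{g(h_\ell(y+\eta U),X)-g(h_\ell(y),X)}{\eta}\,U,\qquad 0\le\ell\le\infty .
\]
The following conditions are among the hypotheses of \cite[Corollary~4.13]{CSSW}.

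\begin{ass}[Regularity]\label{ass:main}\leavevmode
\begin{enumerate}
\item[\rm(a)] $\Psi$ is finite, bounded below, and Lipschitz with a constant $\Lip_0(\Psi)>0$.
\item[\rm(b)] $|g(u,X)-g(u',X)|\le\Lambda\|u-u'\|$ for all $u,u'\in\mathcal X$, where $\Lambda=\Lip_0(g,X)$ and $\Ex\Lambda^2<\infty$.
\item[\rm(c)] $\Ex\|Q_\ell(y)\|^2\le C_{\rm fd}$ for all $y\in\R^d$ and $0\le\ell\le\infty$.
\end{enumerate}
\end{ass}

Put $C_{d,\eta}:=C_{\rm fd}+4d\eta^{-2}$. For a nonnegative random function $w$ on $\R^d$, let
\[
\Ebar[w]:=\sup_{y\in\R^d}\Ex\big[\Lambda^2w(y)\big].
\]
This functional is subadditive, and $u\mapsto(\Ebar\|u\|^2)^{1/2}$ obeys the triangle inequality. The bias and the level-difference errors of \cite{CSSW} are
\[
b_\ell:=\Ebar\|h_\ell-h\|^2,\qquad v_0:=1,\qquad v_\ell:=\Ebar\|h_\ell-h_{\ell-1}\|^2\quad(\ell\ge1).
\]

Since $\Psi$ grows at most linearly, we may differentiate the Gaussian density in the convolution that defines $\Psi_\eta$. Together with $\Ex U=0$, this gives
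\begin{equation}\label{eq:grad}
\nabla\Psi_\eta(y)=\eta^{-1}\Ex\big[\Psi(y+\eta U)\,U\big]=\Ex\,Q_\infty(y).
\end{equation}

\subsection{The estimator and the algorithm}

Let $R_0:=Q_0$ and $R_\ell:=Q_\ell-Q_{\ell-1}$ for $\ell\ge1$. Let $c_\ell>0$ be the cost of one sample of $Q_\ell$ or $R_\ell$. For real numbers $N_0,\dots,N_L>0$, the multilevel estimator is
\begin{equation}\label{eq:estimator}
\Ghat(y):=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{M_\ell}R_\ell^{(i)}(y).
\end{equation}
Here the $R_\ell^{(i)}$ are copies of $R_\ell$, the count $M_\ell$ has mean $N_\ell$ and variance at most $N_\ell$, and all copies and counts are independent. This covers both choices in \cite{CSSW}, namely $M_\ell=N_\ell$ for integer $N_\ell$ and Poisson counts in general. The expected cost is $\sum_\ell N_\ell c_\ell$. The single-level estimator at level $L$ is \eqref{eq:estimator} for the hierarchy whose only member is $h_L$.

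The algorithm starts at $Y_0\in\R^d$ and iterates
\begin{equation}\label{eq:iteration}
Y_{k+1}=Y_k-\gamma V_k,\qquad V_k:=\Ghat(Y_k),\qquad 0\le k<K,
\end{equation}
with fresh samples at each step. It returns $Y_\kappa$, where $\kappa$ is independent of the samples and uniform on $\{0,\dots,K-1\}$.

\subsection{The energy bound}

\begin{lem}[Estimator error]\label{lem:energy}
Under Assumption~\ref{ass:main}, with $\En$ as in \eqref{eq:energy}, every $y\in\R^d$ satisfies
\[
\Ex\|\Ghat(y)-\nabla\Psi_\eta(y)\|^2\le C_{d,\eta}\big(N_0^{-1}+\Ebar[\En]\big).
\]
\end{lem}

\begin{proof}
Treat the exact solution as one more level: in this proof, set $h_{L+1}:=h$, $R_{L+1}:=Q_\infty-Q_L$ and $N_{L+1}:=1$. Write $\Var R:=\Ex\|R-\Ex R\|^2$. By conditioning on $M_\ell$, the $\ell$-th term of \eqref{eq:estimator} has mean $\Ex R_\ell$ and variance
\[
\frac{N_\ell\Var R_\ell+\Var(M_\ell)\,\|\Ex R_\ell\|^2}{N_\ell^2}\le\frac{\Ex\|R_\ell\|^2}{N_\ell}.
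\]
These terms are independent, and by \eqref{eq:grad} their sum has bias $-\Ex R_{L+1}$. So the mean-square error is at most $\sum_{\ell=0}^{L+1}\Ex\|R_\ell\|^2/N_\ell$. The term $\ell=0$ is at most $C_{\rm fd}/N_0$. For the others, Assumption~\ref{ass:main}(b) gives the pointwise bound
\[
\sum_{\ell=1}^{L+1}\frac{\|R_\ell(y)\|^2}{N_\ell}\le\frac{2\|U\|^2}{\eta^2}\,\Lambda^2\big(\En(y+\eta U)+\En(y)\big).
\]
Conditioning on $U$ shows that the right side has mean at most $4d\eta^{-2}\,\Ebar[\En]$.
\end{proof}

\section{Descent under a controlled estimator error}\label{sec:descent}

\begin{lem}[Outer iteration]\label{lem:descent}
Under Assumption~\ref{ass:main}(a), the Lipschitz constant $\beta$ of $\nabla\Psi_\eta$ is at most $\Lip_0(\Psi)/\eta$. If $\gamma>0$ and $\gamma\beta\le1$, then every trajectory of \eqref{eq:iteration} satisfies, with $p_k:=\nabla\Psi_\eta(Y_k)$,
\[
\frac1K\sum_{k<K}\|p_k\|^2\le\frac{2(\Psi_\eta(Y_0)-\inf\Psi_\eta)}{\gamma K}+\frac1K\sum_{k<K}\|V_k-p_k\|^2 .
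\]
\end{lem}

\begin{proof}
A unit vector $e$ has $\Ex|\langle e,U\rangle|\le1$. So \eqref{eq:grad} gives
$\langle e,\nabla\Psi_\eta(y)-\nabla\Psi_\eta(y')\rangle\le\eta^{-1}\Lip_0(\Psi)\|y-y'\|$,
which is the first claim. By Taylor's formula and $\gamma\beta\le1$,
\[
\Psi_\eta(Y_{k+1})-\Psi_\eta(Y_k)\le-\gamma\langle p_k,V_k\rangle+\frac\gamma2\|V_k\|^2=\frac\gamma2\big(\|V_k-p_k\|^2-\|p_k\|^2\big).
\]
Summing over $k<K$ gives the second claim.
\end{proof}

\section{Cost accounting and total complexity}\label{sec:cost}

\subsection{Solver classes and the complexity theorem}

In each of the following classes, level $\ell$ takes $\ell$ solver steps and $c_\ell=\Oh(\ell+1)$.
\begin{itemize}
\item \emph{Linearly convergent solvers:} $b_\ell=\Oh(\rho^\ell)$ for some $\rho\in(0,1)$.
\item \emph{Final-iterate SGD:} $h_\ell=x_\ell$, where $x_{k+1}=x_k-\alpha_k\zeta_k$ with $\alpha_k=\Oh(1/(k+1))$. The stochastic gradients satisfy $\sup_k\Ebar\|\zeta_k\|^2<\infty$, and for some constant $A$,
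\begin{equation}\label{eq:sgd}
\Ebar\|x_k-h\|^2\le\frac{A}{k+1}\qquad(k\ge0).
\end{equation}
\item \emph{PR-SGD:} $h_\ell=(x_0+\dots+x_\ell)/(\ell+1)$, where the iterates satisfy \eqref{eq:sgd}.
\end{itemize}
These conditions follow from the hypotheses of Assumption~6, Proposition~4.6 and Lemma~4.10 of \cite{CSSW}, respectively. The SGD bounds are assumed there conditionally on the data, and one multiplies them by $\Lambda^2$ and takes expectations. For PR-SGD, the case $k=0$ of \eqref{eq:sgd} is the assumed bound on $h_0=x_0$, since the solver does not see $X$.

\begin{theorem}[Total work]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\varepsilon>0$ and $0<\gamma\le\eta/\Lip_0(\Psi)$, and put
\[
\delta:=\frac{\varepsilon^2}{4C_{d,\eta}},\qquad
\Delta:=\Psi(Y_0)-\inf\Psi+\eta\sqrt d\,\Lip_0(\Psi),\qquad
K:=\Big\lceil\frac{4\Delta}{\gamma\varepsilon^2}\Big\rceil .
\]
In each case below, the estimator can be chosen to have expected cost at most $W$ and mean-square error at most $\varepsilon^2/2$ at every $y$. The algorithm then achieves $\Ex\|\nabla\Psi_\eta(Y_\kappa)\|^2\le\varepsilon^2$ with total expected work at most $KW$.
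\begin{enumerate}
\item[\rm(i)] For any hierarchy with finite $v_\ell$, and any $L$ with $b_L\le\delta$, the single-level and multilevel costs are
\[
W_{\rm SL}=\lceil\delta^{-1}\rceil\,c_L,\qquad W_{\rm ML}=\delta^{-1}S_L^2,\qquad\text{where } S_L:=\sum_{\ell=0}^L\sqrt{v_\ell c_\ell}.
\]
\item[\rm(ii)] For $\delta\le1/2$, with implied constants that depend only on the constants of the solver class,
\[
\begin{array}{lll}
\text{linearly convergent:}&W_{\rm SL}=\Oh(\delta^{-1}\log\delta^{-1}),\quad&W_{\rm ML}=\Oh(\delta^{-1}),\\[2pt]
\text{final-iterate SGD:}&W_{\rm SL}=\Oh(\delta^{-2}),&W_{\rm ML}=\Oh(\delta^{-2}),\\[2pt]
\text{PR-SGD:}&W_{\rm SL}=\Oh(\delta^{-2}),&W_{\rm ML}=\Oh(\delta^{-1}\log^2\delta^{-1}).
\end{array}
\]
\end{enumerate}
\end{theorem}

In the regime of \cite{CSSW}, the initial gap is a constant and $\eta\sqrt d\,\Lip_0(\Psi)\lesssim1$, so $\Delta=\Oh(1)$. Their step size $\gamma=\eta/(4\sqrt d\,\Lip_0(\Psi))$ then gives the bounds of \cite[Corollary~4.13]{CSSW}. The step size $\gamma=\eta/\Lip_0(\Psi)$ gives Table~\ref{tab:total}.

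\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to achieve, at expected cost at most $W$,
\begin{equation}\label{eq:target}
N_0^{-1}+\Ebar[\En]\le2\delta .
\end{equation}
Indeed, Lemma~\ref{lem:energy} then bounds the mean-square error by $\varepsilon^2/2$. Also $\Psi_\eta(Y_0)-\inf\Psi_\eta\le\Delta$, because $\inf\Psi_\eta\ge\inf\Psi$ and $\Ex\|U\|\le\sqrt d$. As each step uses fresh samples, taking expectations in Lemma~\ref{lem:descent} gives $\Ex\|\nabla\Psi_\eta(Y_\kappa)\|^2\le\varepsilon^2/2+\varepsilon^2/2$.

\paragraph{Multilevel PR-SGD.}
For an integer $n\ge2$, take
\[
L=n-1,\qquad N_0=n,\qquad N_\ell=\frac{n}{\ell(\ell+1)}\quad(1\le\ell\le L).
\]
For $\ell\ge1$ we have $x_\ell-h=(\ell+1)(h_\ell-h)-\ell(h_{\ell-1}-h)$. Expanding the square gives Welford's identity in the form
\[
\|x_\ell-h\|^2=\ell(\ell+1)\|h_\ell-h_{\ell-1}\|^2+(\ell+1)\|h_\ell-h\|^2-\ell\|h_{\ell-1}-h\|^2 .
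\]
Sum over $1\le\ell\le L$ and add $\|x_0-h\|^2=\|h_0-h\|^2$. The last two terms telescope, leaving $\sum_{k<n}\|x_k-h\|^2=n\En$, which is \eqref{eq:key}. By \eqref{eq:sgd} and $c_\ell=\Oh(\ell+1)$,
\[
N_0^{-1}+\Ebar[\En]\le\frac{1+A(1+\log n)}{n},\qquad\sum_{\ell=0}^LN_\ell c_\ell=\Oh(n\log n).
\]
So \eqref{eq:target} holds for $n=\lceil a\,\delta^{-1}\log\delta^{-1}\rceil$, with $a$ large enough in terms of $A$. The cost is $\Oh(\delta^{-1}\log^2\delta^{-1})$.

\paragraph{Arbitrary hierarchies.}
The single-level estimator has $\Ebar[\En]=b_L\le\delta$, so $\lceil\delta^{-1}\rceil$ samples give \eqref{eq:target}. For the multilevel estimator take $N_\ell=\delta^{-1}S_L\sqrt{v_\ell/c_\ell}$. Corrections with $v_\ell=0$ vanish almost surely and are omitted. Subadditivity gives
\[
N_0^{-1}+\Ebar[\En]\le\sum_{\ell=0}^L\frac{v_\ell}{N_\ell}+b_L=\delta+b_L\le2\delta,\qquad\sum_{\ell=0}^LN_\ell c_\ell=\delta^{-1}S_L^2 .
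\]
This proves (i).

\paragraph{The remaining entries of (ii).}
These are instances of (i).
\begin{itemize}
\item For a linearly convergent solver, $L=\Oh(\log\delta^{-1})$ suffices. Since $v_\ell\le2b_\ell+2b_{\ell-1}=\Oh(\rho^\ell)$, we have $S_L=\Oh(1)$.
\item For final-iterate SGD, $L=\Oh(\delta^{-1})$ suffices. Since $v_\ell=\alpha_{\ell-1}^2\Ebar\|\zeta_{\ell-1}\|^2=\Oh(\ell^{-2})$, we have $S_L^2=\Oh(L+1)$.
\item For single-level PR-SGD, the triangle inequality and \eqref{eq:sgd} give
$\sqrt{b_L}\le\frac1{L+1}\sum_{k=1}^{L+1}\sqrt{A/k}\le2\sqrt{A/(L+1)}$. So $L=\Oh(\delta^{-1})$ suffices.\qed
\end{itemize}

\subsection{Discussion}

The multilevel bound for averaging uses \eqref{eq:sgd} only through $\Ebar\big[\sum_{k<n}\|x_k-h\|^2\big]=\Oh(\log n)$. It therefore holds for the running averages of any solver with constant cost per step and logarithmic cumulative squared error, even if individual iterates violate \eqref{eq:sgd}.

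The polynomial regimes of \cite[Theorem~4.5]{CSSW} played no part in the proof, but they can be read off from (i). Suppose that $b_\ell=\Oh((\ell+1)^{-r})$, $v_\ell=\Oh((\ell+1)^{-p})$ and $c_\ell=\Oh((\ell+1)^q)$, with $r,p>0$ and $q\ge0$. Then $L=\Oh(\delta^{-1/r})$ suffices, and $S_L=\Oh\big(\sum_{j=1}^{L+1}j^{(q-p)/2}\big)$. Hence $W_{\rm SL}=\Oh(\delta^{-1-q/r})$. The cost $W_{\rm ML}$ is $\Oh(\delta^{-1})$, $\Oh(\delta^{-1}\log^2\delta^{-1})$ or $\Oh(\delta^{-1-(q+2-p)/r})$, according as $p$ is greater than, equal to or less than $q+2$.

\section{Conclusion}

The complexity theorem of \cite{CSSW} follows from one energy bound for the estimator and one completed square for the outer iteration. For Polyak--Ruppert averaging, the energy is exactly the mean squared error of the underlying iterates. The squared logarithm in the cost is then a product of two harmonic sums, one for the cumulative error of SGD and one for the sampling work.

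\end{document}
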